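# Disjoint Unions of Two Deterministic Pushdown Automata Are Cryptographically Hard to Learn Under Hidden Stack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of pushdown automata whose stack cannot be inspected. Assume that some pseudorandom function is computable by polynomial-size branching programs, for instance in NC¹. We show that unions of two real-time deterministic pushdown automata with disjoint languages then cannot be learned in polynomial time from membership and equivalence queries, with any class of hypotheses that can be evaluated in polynomial time. This holds already for targets of the form "if a finite automaton accepts the word, run 𝒜₁, otherwise run 𝒜₀", where both pushdown automata are given to the learner and only the finite automaton is unknown. The proof constructs two polynomial-size automata that disagree on a repetition code with superpolynomially many codewords, yet agree on every other word with few inconsistencies. In contrast, the hard targets are learnable in polynomial time, with weighted grammars as hypotheses, once the teacher reveals stack heights. The case of a single deterministic pushdown automaton remains open.

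**2012 ACM Subject Classification** Theory of computation → Formal languages and automata theory

**Keywords and phrases** deterministic pushdown automata, automata inference, regular look-ahead, pseudorandom functions

## 1 Introduction

Deterministic pushdown automata (DPDA) are the standard model of parsers and of sequential programs with recursion. It is therefore natural to ask whether they can be inferred from their behavior, as deterministic finite automata (DFA) are by the L\* algorithm [1]. That algorithm needs polynomial time and only two kinds of queries, membership and equivalence.

Polynomial-time algorithms for pushdown models typically restrict the target or tell the learner something about the stack. Michaliszyn and Otop [14] learn deterministic visibly pushdown automata (DVPA) under an *accessible stack*, which the learner can read and overwrite. They motivate this access by the NP-hardness of minimizing DVPA [7]. They also ask whether stack-content queries can be dropped, and whether their approach extends to general DPDA.

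Hardness of minimization only excludes learners that return a smallest automaton. It does not say whether access to the stack is needed by a learner that may use any efficient hypothesis. The classical cryptographic lower bound for context-free grammars [2] does not say so either. It comes from nondeterminism and holds already for finite automata, which have no stack to reveal.

We give a class on which, under a standard cryptographic assumption, access to the stack decides learnability. The class consists of DPDA extended with a single bit of regular look-ahead.

### 1.1 Our framework

A *guarded pair* consists of two real-time DPDA 𝒜₀, 𝒜₁ and a DFA ℛ, called the *guard*. The guard scans the input first. If it accepts, 𝒜₁ is run on the input, and otherwise 𝒜₀ is. This is a deterministic linear-time computation, and its language is a union of two disjoint deterministic context-free languages.

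We assume that some pseudorandom function has polynomial-size branching programs. This follows from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption [15]. We then prove that guarded pairs cannot be learned in polynomial time from membership and equivalence queries, for any polynomial-time evaluable hypotheses (Section 6). The learner may know 𝒜₀ and 𝒜₁, so that all it has to learn is a DFA. If the function also resists quasi-polynomial time, learning targets of size σ takes time σ^{Ω(log σ / log log σ)}.

The main work is an unconditional construction (Sections 4 and 5). We build two DPDA that give opposite answers on words made of consistent copies of a string x. They give equal answers whenever the copies are inconsistent in at least one, but not too many, places. Neither automaton tests consistency. Instead, a small inconsistency makes their computations merge.

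Finally, we observe that reading the stack removes the obstacle (Section 7). If the teacher reveals the stack heights along accepting runs, the hard targets are learnable in polynomial time with weighted grammars as hypotheses.

### 1.2 Related work

Pitt and Warmuth [16] showed that a DFA can carry out a small-space computation on an input that is repeated many times. Kearns and Valiant [11] used this to prove that DFA are hard to learn from random examples. Angluin and Kharitonov [2] extended hardness to learning with membership queries, for unions of DFA, nondeterministic automata and context-free grammars. Their work is the closest to ours, and we borrow its plan of making queries with inconsistent copies useless. Their unions overlap, and Section 3.1 explains why this matters. That pseudorandom functions obstruct learning with queries goes back to [8, 18], and testing equality by random fingerprints to [6].

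Disjoint unions of DFA are learnable, because they are small multiplicity automata [3]. The same technique works for trees [9, 13]. Together with the idea of learning grammars from unlabelled parse trees [17, 5], it yields the result of Section 7, for which we claim little novelty.

Without structural information, polynomial-time algorithms exist for subclasses of DPDA. Examples are simple deterministic languages, with context-free hypotheses [10], and deterministic one-counter automata, with minimal counterexamples [12]. Regular look-ahead was introduced into deterministic parsing by Čulik and Cohen [4]. We know of no earlier cryptographic lower bound for learning DPDA with regular look-ahead, or disjoint unions of two DPDA, from membership and equivalence queries.

## 2 Preliminaries

Logarithms are binary. Stacks are written with the top on the right.

**Real-time pushdown automata.** A *real-time pushdown automaton* (rt-PDA) has states Q, initial states Q₀, accepting states F, and a stack alphabet with a bottom symbol ⊥ that is never removed. A transition (p, a, X, q, u) reads the letter a, moves from p to q, and replaces the top symbol X by the word u. Throughout, |u| ≤ 2. A run starts in Q₀ with the stack ⊥ and accepts if it ends in F. An rt-PDA is *unambiguous* if no word has two accepting runs. It is *deterministic* (an rt-DPDA) if it has one initial state and one transition for each (p, a, X). Its size is the number of states, stack symbols and transitions.

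**Guarded pairs.** The language of a guarded pair (ℛ, 𝒜₀, 𝒜₁) is

(L(𝒜₁) ∩ L(ℛ)) ∪ (L(𝒜₀) ∖ L(ℛ)),

and its size is the sum of the three sizes. Taking products with ℛ turns the two parts into rt-DPDA of polynomial size with disjoint languages. Placed side by side, they form an unambiguous rt-PDA.

**Exact learning.** A *membership query* asks whether a word belongs to the target language. An *equivalence query* presents a hypothesis, and the teacher either accepts it or returns a word on which it is wrong. We allow any representation of hypotheses whose value on a word is computable in polynomial time. A learner is *polynomial* if, at every moment, its running time is polynomial in the size of the target and the length of the longest counterexample received so far.

**Prediction.** A *predictor* for a distribution μ may ask membership queries and draw labelled examples from μ. It then receives a fresh word from μ and guesses its label without further queries [2]. Its *advantage* is the probability of a correct guess minus 1/2.

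**Pseudorandom functions.** A *branching program* is an acyclic graph with a start node, an accepting sink and a rejecting sink. Each inner node tests one input bit and has an outgoing edge for each value.

▶ **Assumption 1.** *There is a family of functions f_K : {0,1}ⁿ → {0,1}, with a distribution on keys K for each n, and a polynomial M such that:*

1. *every f_K has a branching program with at most M(n) nodes, and*
2. *probabilistic polynomial-time oracle algorithms distinguish f_K from a random function only with negligible advantage.*

Functions in NC¹ have polynomial-size branching programs. Hence the constructions of Naor and Reingold [15] give Assumption 1 under either of the hypotheses named in Section 1.1.

## 3 The repetition method

We first recall the classical approach [16, 2]. Given many copies of x, a DFA can evaluate f_K(x) by making one step of the branching program on each copy. Random examples of this form are hard to predict. Membership queries, however, may contain *different* strings in different copies, and L\* uses such queries to recover the DFA.

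The remedy of [2] is to accept every inconsistent word. The target becomes a union of automata, one for the branching program and one for each possible inconsistency.

### 3.1 Difficulty of adapting the method to disjoint unions

A word can be inconsistent in many places, so the automata in this union overlap. For finite automata the overlap is essential, as disjoint unions are learnable [3]. A stack offers no direct help. Comparing two long blocks consumes both, so the second block is no longer available for comparison with a third.

We therefore do not try to recognize inconsistent words. We divide the task between the guard and the pushdown automata as in Table 1.

**Table 1** Why queries reveal nothing beyond values of f_K.

| Input | 𝒜₀ and 𝒜₁ | Guard | Answer |
|---|---|---|---|
| consistent copies of x | 𝒜₀ rejects, 𝒜₁ accepts | computes f_K(x) | f_K(x) |
| few inconsistencies | agree | irrelevant | that of 𝒜₁ |
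| many inconsistencies | irrelevant | accepts, except with negligible probability | that of 𝒜₁ |

The guard handles the last row with secret one-bit fingerprints. The middle row keeps them secret, because the guard has no influence on words where a fingerprint is likely to miss. That row is the difficult one. The string x must have superlogarithmic length, so it does not fit into the state of a polynomial-size automaton.

## 4 Theoretical underpinnings

We describe the two automata first as a program that may also modify the stack below its top. Section 5 removes this ability.

Fix positive integers ℓ, t, r and M. An *atom* is an element of Δ = {0,1}^ℓ, and the string x consists of t atoms. The program reads a word over Δ. It maintains a *snapshot* (s, u), where s ∈ {0,1} is the *mode* and u ∈ Δ\* is the stack.

**Operations.** For i ≥ 0 there are three *operations of depth i*. They read no input and keep the mode. For atoms a, b and |v| = i:

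- dup_i turns uav into uaav,
- swap_i turns uabv into ubav,
- nop_i does nothing.

**Checkpoints.** For j ≥ 1 and a *parity* π ∈ {0,1}, the checkpoint check_j^π applies to a snapshot (s, u d₁…d_j c_j…c₁). It reads j atoms a₁…a_j. We write a, c and d for the three sequences in increasing order of indices.

- If s = π, the checkpoint is *loading*, and the result is (π, ua).
- If s ≠ π and a = c, the result is (s, ud).
- If s ≠ π and a ≠ c, let i be the least index with a_i ≠ c_i. The result is (π, u d₁…d_{i−1} a_i…a_j).

Inspecting the three cases gives the property for which checkpoints are designed:

(⋆) *If c = d, the result is (s, ud) when a = c, and (π, ua) when a ≠ c.*

So if the stack holds two equal copies, a mismatch erases the old mode. A loading checkpoint achieves this without looking at the input. It can therefore drop both copies, work on the part of the stack below them, and only then push a.

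**Gadgets and rounds.** For each operation op we define a sequence of instructions G(op), called a *gadget*. Its depth is that of op. If the depth is 0, G(op) is just op. If the depth is j ≥ 1, G(op) consists of 3r *rounds of level j* with alternating parities, followed by the *closing operation* op. A round of level j and parity π is the sequence

Flush_j, Mirror_{j,1}, …, Mirror_{j,j}, check_j^π.

Here Flush₁ is empty, and the other parts are:

- Flush_j = G(nop_{j−1}), G(swap_{j−2}), G(nop_{j−1}), G(swap_{j−2}), for j ≥ 2,
- Mirror_{j,k} = G(dup_{j−1}), G(swap_{j−2}), G(swap_{j−3}), …, G(swap_{k−1}), with no swaps when k = j.

A round of level j uses only gadgets of smaller depth, so the definition is well founded.

The *main program* starts with the empty stack and a given mode. It reads t atoms and pushes them, and then executes M rounds of level t and parity 0. Its *result* is the final mode. It reads a fixed number m of atoms.

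The stack height at each point of the program does not depend on the input. A round ends at the height at which it started. The *working area* of a round of level j consists of the top j cells at its start and everything above them. By induction on j, a round neither inspects nor changes cells outside its working area.

**The ideal execution.** For x = x₁…x_t ∈ Δ^t, the *ideal execution* starts the M rounds with the stack x and reads no input. It performs operations as usual. At a checkpoint it removes c_j…c₁ and *emits* c₁…c_j. Let w(x) ∈ Δ^m be x followed by all emitted blocks. We call the words w(x) *honest*.

▶ **Lemma 2.** *In the ideal execution, every round restores the stack and every gadget G(op) has the effect of op. At the checkpoint of a round of level j, both c and d equal the top j cells at the start of that round.*

**Proof.** The claim about gadgets of depth j follows from the claim about rounds of level j. We prove the latter by induction on j. Let y₁…y_j be the top j cells. Flush_j has no net effect, since its two swaps cancel.

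Suppose that the working area is y₁…y_j y_{k−1}…y₁ before Mirror_{j,k}, as it is for k = 1. The lower occurrence of y_k has j − 1 cells above it, so dup_{j−1} duplicates it. The swaps lift the upper copy until k − 1 cells remain above it. The working area is then y₁…y_j y_k…y₁. After Mirror_{j,j} we have c = d = y₁…y_j, and the checkpoint restores the stack. ◀

▶ **Example 6 in miniature.** For j = 2, the gadgets G(dup₁), G(swap₀), G(dup₁) transform the working area as follows: y₁y₂ → y₁y₁y₂ → y₁y₂y₁ → y₁y₂y₂y₁. Suppose that the checkpoint has parity 0 and reads y₁e with e ≠ y₂. In mode 0 it loads y₁e. In mode 1 it matches y₁, finds the mismatch, and keeps the lower copy of y₁. Either way, it ends in mode 0 with y₁e on the stack.

▶ **Lemma 3.** *On an honest word, the result of the main program equals its initial mode. On any other word of Δ^m, the result does not depend on the initial mode.*

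**Proof.** Let x be the first t atoms of the input w. As long as w agrees with w(x), Lemma 2 and (⋆) show that the program follows the ideal execution and keeps its mode. This proves the first claim.

If w ≠ w(x), consider the first checkpoint whose block differs from that in w(x). There c = d and a ≠ c. By (⋆), both initial modes lead to the same snapshot, and from then on the executions coincide. ◀

**Links.** The ideal execution only copies and moves atoms. Hence every position z of the input has a *type* κ(z) ∈ {1,…,t}, independent of x, such that w(x) has the atom x_{κ(z)} at z. A *link* is a pair of positions of the same type with no position of that type between them. It is *broken* in w if w has different atoms at its two ends.

A word is honest if and only if it has no broken link. Likewise, if no link with both ends in a given factor is broken, then this factor agrees with the corresponding factor of some w(x).

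After an inconsistency, the two copies at a checkpoint may differ, and the stack may contain outdated atoms. The purpose of Flush is to get rid of them. Given x, call a stack cell *correct* if it holds the same atom as in the ideal execution for x at the same point of the program.

▶ **Lemma 4.** *Suppose that a round of level j reads the corresponding factor of w(x).*

1. *If at some point its whole working area is correct, then it stays correct and the mode does not change until the end of the round.*
2. *Whatever the initial snapshot, the top j cells are correct at the end of the round.*

**Proof.** (1) Operations act as in the ideal execution. Every checkpoint sees a = c = d by Lemma 2, so (⋆) applies.

(2) We use induction on j. For j = 1 the round is dup₀ followed by a checkpoint. Thus c = d, and by (⋆) the new top is the atom just read.

Let j ≥ 2. By induction, each gadget of depth i < j in this round leaves the top i cells correct. Indeed, its last round does so, and its closing operation does not affect those cells. Now follow Flush_j.

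- The first G(nop_{j−1}) makes the top j − 1 cells correct.
- The rounds of G(swap_{j−2}) do not touch the (j−1)-th cell from the top. The closing swap moves this correct cell to the j-th place.
- The second G(nop_{j−1}) makes the top j − 1 cells correct and does not touch the j-th.

The whole working area is now correct, and (1) finishes the proof. ◀

A gadget of positive depth *succeeds* if at least one of its own 3r rounds ends with a loading checkpoint. Checkpoints of nested gadgets do not count.

▶ **Lemma 5.** *On a word with fewer than r broken links, every gadget of positive depth succeeds, for both initial modes.*

**Proof.** Split the rounds of the gadget into r consecutive triples. The factor read by some triple contains no broken link, so it agrees with some w(x). By Lemma 4(2), the working area is correct after the first round of this triple. By Lemma 4(1), the mode is constant throughout the next two rounds. Their parities differ, so one of them ends with a loading checkpoint. ◀

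## 5 Two automata that almost agree

We now implement the program with an ordinary stack. Each closing operation is performed early, during a loading checkpoint, when the cells it needs are on top.

**Length of the program.** A round of level j ≤ t contains at most 4 + j(j+1)/2 gadgets and one checkpoint, hence at most 6t² parts. By induction, a gadget of depth j has at most (19rt²)^j instructions. The M rounds of the main program therefore have at most

T = M·(19rt²)^t

instructions, and m ≤ t(T + 1).

**Simulation.** The automaton has the stack alphabet Δ. Its control stores the current point of the program, the mode and a constant number of atoms. For each gadget of positive depth in progress, it also stores a bit saying whether the closing operation is still *pending*. Nested gadgets have decreasing depths, so t such bits suffice. The instructions are executed as follows.

- *Operations of depth 0* are executed directly.
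- *At a loading checkpoint* check_j^π, the automaton pops 2j cells. If the checkpoint ends one of the rounds of a gadget whose closing operation is pending, the automaton performs that operation at depth 0 and clears the bit. It then reads and pushes a₁…a_j.
- *At any other checkpoint*, it reads a₁, a₂, … and pops c₁, c₂, …, comparing them. If all are equal, d is left on top. At the first mismatch a_i ≠ c_i, it pops the rest of c and the cells d_j, …, d_i. It then pushes a_i, reads and pushes the remaining atoms, and sets the mode to π.
- *At the end of a gadget of positive depth*, it moves to a rejecting sink if the closing operation is still pending, and otherwise does nothing.

Consider a gadget of depth j ≥ 1. When a loading checkpoint of one of its rounds has popped 2j cells, exactly the working area of that round has been removed. The operation at depth 0 then acts on the cells on which the closing operation would act. The rounds of the gadget never inspect or change these cells, so performing the operation early makes no difference. By induction on depth, the automaton thus ends each gadget with the same snapshot as the program, provided that this gadget and all those nested in it succeed.

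**Real time.** A whole run makes at most P = O(tT) pushes and pops. We *encode* a word of Δ^m over {0,1} by writing each atom as ℓ bits followed by P padding bits, whose values are ignored. The automaton collects an atom in its control. During the padding, it does all the work that is possible before the next atom is needed. It also counts input positions and rejects words whose length is not m(ℓ + P).

Let 𝒜_s be this rt-DPDA with initial mode s, accepting when the final mode is 1. Lemmas 3 and 5 give the following.

▶ **Theorem 6.** *The rt-DPDA 𝒜₀ and 𝒜₁ can be constructed in time polynomial in 2^ℓ, 2^t and T. They have the following properties.*

1. *Every encoding of an honest word is rejected by 𝒜₀ and accepted by 𝒜₁.*
2. *Every other word on which they disagree encodes a word with at least r broken links.*

The construction needs room for only a constant number of atoms in the control, although x has t of them. The price is the factor (19rt²)^t in the length of the input.

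## 6 Learning under hidden stack

Let n be large, and take the family f_K from Assumption 1. We set

ℓ = ⌈log n⌉,  t = ⌊ℓ / log ℓ⌋,  r = ℓ²,  M = M(n),  λ = tℓ.

Then 2^t ≤ 2^ℓ ≤ 2n and (19rt²)^t ≤ (19ℓ⁴)^t ≤ 2^{9ℓ}. So T is polynomial in n, and the automata of Theorem 6 can be constructed in time polynomial in n. On the other hand, λ = Θ(log² n / log log n), so the number 2^λ of honest words is superpolynomial. Note that λ ≤ r.

We identify x ∈ Δ^t with a string of λ bits and write f_K(x) for f_K(x0^{n−λ}). Let μ_n be the distribution of the encoding of w(x), with zero padding, for uniformly random x.

**The guard.** For each link e, choose a function h_e : Δ → {0,1} uniformly and independently. The guard ℛ_{K,h} does two things while reading an encoded word.

- It runs the branching program for f_K, making one step on the last block of each of the M rounds of the main program. In w(x) each of these blocks equals x, by Lemma 2.
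- For each link e, it tests whether h_e takes the same value on the atoms at the two ends of e.

It accepts if the branching program reaches the accepting sink or some test fails.

The control of the guard stores the position, the current atom, a node of the branching program, two flags and one fingerprint bit for each type. The functions h_e are part of its transition table. Its size is therefore at most q(n) for a polynomial q that does not depend on K or h.

Let L_{K,h} be the language of the guarded pair (ℛ_{K,h}, 𝒜₀, 𝒜₁).

▶ **Lemma 7.** *Fix K and a binary word v.*

1. *If v encodes w(x), then for every h we have v ∈ L_{K,h} if and only if f_K(x) = 1.*
2. *If v does not encode an honest word, then L_{K,h} and L(𝒜₁) disagree on v with probability at most 2^{−r} over h.*

**Proof.** On an honest word all tests pass, so the guard accepts if and only if f_K(x) = 1. Theorem 6(1) gives the first claim.

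In the second case, a disagreement requires that 𝒜₀ and 𝒜₁ disagree on v and that the guard rejects v. By Theorem 6(2), at least r links are then broken. Each broken link passes its test with probability 1/2, independently of the others. ◀

**Simulating the teacher.** Lemma 7 concerns one fixed word. To handle adaptive queries, we compare the teacher with a simulation that does not use h at all.

▶ **Lemma 8.** *Suppose that a predictor for μ_n runs in time τ and has advantage ε on L_{K,h}, on average over K and h. Then f_K can be distinguished from a random function in time τ·poly(n) with advantage at least ε − 2τ·2^{−λ}.*

**Proof.** The distinguisher has an oracle g, which it uses on inputs x0^{n−λ}, and it runs the predictor. It answers a membership query that encodes w(x) with g(x). It answers every other query by running 𝒜₁. It generates examples by choosing x at random and labelling the encoding of w(x) with g(x). Finally, it presents the encoding of w(x\*) for a fresh random x\*, and accepts if the guess equals g(x\*).

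Let g = f_K. Fix K and all random choices except h. The simulated run is now determined, and it contains at most τ queries. The run against L_{K,h} is identical unless L_{K,h} answers one of these queries differently. By Lemma 7, this has probability at most τ·2^{−r} over h. Hence the distinguisher accepts with probability at least 1/2 + ε − τ·2^{−r}.

Let g be a random function. It is evaluated at no more than τ points before the guess, and x\* is one of them with probability at most τ·2^{−λ}. Otherwise g(x\*) is independent of the guess. Hence the distinguisher accepts with probability at most 1/2 + τ·2^{−λ}. Since λ ≤ r, the claim follows. ◀

For polynomial τ, the term 2τ·2^{−λ} is negligible. We obtain the main result.

▶ **Theorem 9.** *Suppose that Assumption 1 holds. There are rt-DPDA 𝒜₀, 𝒜₁ over {0,1} and distributions μ_n, constructible and samplable in time polynomial in n, and a polynomial q with the following property. For every polynomial-time predictor, every polynomial p and all sufficiently large n, there is a DFA ℛ of size at most q(n) such that the predictor has advantage less than 1/p(n) on (ℛ, 𝒜₀, 𝒜₁) under μ_n.*

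**Exact learning.** We use Angluin's sampling argument [1]. Consider an exact learner that runs in time τ on these targets when all counterexamples have length m(ℓ + P). Answer each equivalence query by drawing k examples from μ_n, where k = O(log τ) satisfies (7/8)^k ≤ 1/(8τ). If the hypothesis misclassifies one of them, return it as a counterexample. Otherwise stop, and predict with this hypothesis.

With probability at least 7/8, the final hypothesis has error at most 1/8. We obtain a predictor with advantage at least 1/4 and running time polynomial in τ and n.

▶ **Theorem 10.** *Under Assumption 1, guarded pairs have no polynomial learner from membership and equivalence queries with polynomial-time evaluable hypotheses, even if the learner is given 𝒜₀ and 𝒜₁.*

*Suppose moreover that distinguishers running in time n^{log n} have advantage o(1) against f_K. Then every such learner needs time σ^{Ω(log σ / log log σ)} in the worst case, on targets of size at most σ and counterexamples of length at most σ.*

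**Proof.** The first claim follows from Theorem 9 and the conversion above.

For the second, suppose that the resulting predictor ran in time at most 2^{λ/2}. Lemma 8 would give a distinguisher with advantage 1/4 − o(1) and running time below n^{log n}. Hence τ ≥ 2^{Ω(λ)} for large n. The targets and the counterexamples have size polynomial in n, which gives the stated bound. ◀

### 6.1 Consequences

Theorem 10 passes to every class that represents the hard targets with polynomial overhead. Under Assumption 1, it thus applies to the following classes.

- **Unions of two rt-DPDA with disjoint languages.** The complement of a guarded pair is again a guarded pair, so one may also require that the complement of the target has this form.
- **DPDA with regular look-ahead** [4], even if the look-ahead is consulted once and returns one bit. The guard can equally be built to scan from right to left, because neither of its tasks depends on the direction.

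It also restricts possible algorithms for a single DPDA. Learners based on multiplicity automata handle sums of their targets at no extra cost. The characteristic function of a guarded pair is a sum of two characteristic functions of rt-DPDA. So, under Assumption 1, no polynomial learner for DPDA that uses only membership and equivalence queries can extend to sums in this way.

## 7 Learning with stack-height queries

We now let the learner read the stack, and we show that its height is enough. The target is an unambiguous rt-PDA, which covers guarded pairs. Besides equivalence queries, the learner may ask *stack-height queries*. Given w, the teacher either reports that w is rejected or returns the heights h₀, …, h_{|w|} of the stack along the accepting run.

A *multiplicity tree automaton* of dimension d over GF(2) assigns a k-linear map (GF(2)^d)^k → GF(2)^d to each symbol of rank k. It evaluates a tree bottom-up and applies a linear functional at the root. We use the following result of Habrard and Oncina [9]; see also [13]. For symbols of rank at most 2, such automata can be learned from queries for the value of a tree and from equivalence queries. The running time is polynomial in the dimension, the alphabet size and the size of the largest counterexample tree.

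**Trees of runs.** Take a symbol a_k of rank k for each letter a and each k ∈ {0,1,2}, and an end marker ⊣ of rank 0. The *yield* of a tree is its sequence of labels in preorder, with the ranks erased. For an accepting run on w, let θ(|w|) = ⊣. For i < |w|, let a be the (i+1)-th letter of w and define θ(i) as:

- a₀, if h_{i+1} = h_i − 1,
- a₂(θ(i+1), θ(j)), if h_{i+1} = h_i + 1 and the height later returns to h_i, first at time j,
- a₁(θ(i+1)), otherwise.

The tree θ(0) has the yield w⊣ and is computable from w and the heights. Let φ be the function on trees that is 1 on the trees θ(0) of accepting runs and 0 elsewhere.

The usual translation of automata into grammars computes φ. Use a coordinate [p, X, e] for each state p, stack symbol X and e ∈ Q ∪ {∞}. The leaf ⊣ derives [p, X, ∞] for all p ∈ F and all X. The other rules come from transitions:

- (p, a, X, q, ε) lets a₀ derive [p, X, q],
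- (p, a, X, p′, Y) lets a₁([p′, Y, e]) derive [p, X, e],
- (p, a, X, p′, YZ) lets a₂([p′, Z, q], [q, Y, e]) derive [p, X, e], and lets a₁([p′, Z, ∞]) derive [p, X, ∞].

By induction on trees, derivations of [p, X, q] correspond to runs from p that end in q by removing the cell of X. Derivations of [p, X, ∞] correspond to runs that never remove this cell and end in F. So the derivations of [q₀, ⊥, ∞] with q₀ ∈ Q₀ are in bijection with the accepting runs, each on its tree θ(0). As the target is unambiguous, counting them modulo 2 gives a multiplicity tree automaton of polynomial dimension for φ.

**Answering queries.** We run the tree learner on φ. A value of φ is obtained with at most one stack-height query, on the word in the yield.

When the tree learner proposes an automaton B, we submit the hypothesis

H(w) = the sum modulo 2 of B(θ) over all trees θ with yield w⊣.

This is a weighted grammar. By multilinearity, H(w) is computable in polynomial time by dynamic programming over the factors of w⊣. If B = φ, then H is correct.

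**Processing a counterexample.** If H errs on w, the sum of B(θ) + φ(θ) over the trees with yield w⊣ is 1. One stack-height query determines φ on all these trees. Such a tree is specified by the ranks of its nodes in preorder. We fix these ranks one at a time, keeping the restricted sum equal to 1 and computing it by the same dynamic program. We end with a tree of |w| + 1 nodes on which B and φ differ, and return it to the tree learner.

▶ **Theorem 11.** *Unambiguous rt-PDA, and in particular guarded pairs, have a polynomial learner from stack-height and equivalence queries, with weighted grammars over GF(2) as hypotheses.*

The hypotheses of Theorem 11 are among those allowed in Theorem 10. Under Assumption 1, read access to the stack therefore separates polynomial from superpolynomial learning of guarded pairs. For DVPA the heights are determined by the input, so with these hypotheses no such separation is possible.

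## 8 Future work

We have shown that, under Assumption 1, one bit of regular look-ahead suffices to make DPDA hard to learn when the stack is hidden. Several questions remain.

**A single DPDA.** Our proof does not cover a single DPDA. The verdict of the guard depends on the whole word, and it is needed before the pushdown computation starts. We do not know whether this dependence can be removed, or whether it is exactly what makes learning hard.

**The right lower bound.** Each additional atom of x multiplies the length of the input by a polylogarithmic factor, which limits our bound to σ^{Ω(log σ / log log σ)}. Are guarded pairs learnable in quasi-polynomial time, at least when 𝒜₀ and 𝒜₁ are known?

**Bounded turns.** Our automata alternate between pushing and popping many times. Does the lower bound persist when both automata make a bounded number of turns?
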